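\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\K{\mathcal{K}}
\newcommand\A{\mathcal{A}}
\newcommand\F{\mathcal{F}}
\newcommand\I{\mathcal{I}}
\newcommand\Err{\mathcal{E}}
\newcommand\1{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sharp Thresholds for Localization in\\ Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable methods for cooperative multi-agent reinforcement learning replace the Q-function of each agent by a function of the agents within distance $r$. Alfano and Rebeschini state that the resulting error is exponentially small in $r$ when the dependence of the dynamics and of the policy on distant agents decays at an exponential rate $\beta$. We determine the worst-case error under their assumptions, for discount factor $\gamma$ and networks whose neighborhoods grow at exponential rate $h$. The error is exponentially small if $\beta>h$, and equals $\gamma^{(2+o(1))\sqrt{\beta r/\log r}}$ if $\beta=h$. If $\beta<h$, it has exact order $r^{-\alpha}$ with $\alpha=\log(1/\gamma)/\log(h/\beta)$, however weak the interactions are. For nearest-neighbor dynamics and action probabilities bounded away from zero, the same three regimes hold with $h/2$ in place of $h$. For $\beta<h$ we also construct instances on which Decentralized Natural Policy Gradient has no statistical error and arbitrarily small bias, yet is $\Omega(r^{-\alpha})$-suboptimal at every iteration.
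\end{abstract}

\section{Introduction}

In networked multi-agent reinforcement learning (MARL), agents occupy the vertices of a graph and maximize their average discounted reward. The joint state space is exponentially large, so scalable algorithms truncate: each agent evaluates its rewards using only the states and actions within some distance $r$. The rate at which the truncation error decays determines how far agents must communicate.

Exponential decay is well understood when the dynamics and the policy have a fixed finite range \citep{QWL,QLWL,Wang}. For long-range dependence, decay has been proved on graphs of polynomial growth \citep{Lin}, or under conditions on the matrix of influences of single agents \citep{Zhang23,Chak}.\footnote{Remark \ref{rem:comp} compares these results with ours and credits the ideas used in the proofs.} \citet{AR} propose a weaker condition on the policy: changing all the states beyond distance $\ell$ moves an agent's action distribution by at most $\xi e^{-\beta\ell}$ in total variation. They state that this condition, with a Dobrushin condition on the dynamics, gives an error $O(e^{-\beta r})$ on every graph. This is the source of the exponentially small localization term in their guarantee for a decentralized Natural Policy Gradient (NPG) method.

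In this paper we find the rates that these assumptions imply. They depend on the growth rate $h$ of neighborhoods. Exponential decay holds exactly when $\beta>h$. Below this threshold the decay is polynomial, even for independent dynamics and arbitrarily small $\xi$, so the statement of \citet{AR} fails on graphs of bounded degree. We determine the polynomial rate up to constant factors, and the rate at the threshold up to a factor $1+o(1)$ in the exponent.

Exploration moves the threshold. For nearest-neighbor dynamics and action probabilities bounded away from zero, exponential decay holds exactly when $\beta>h/2$. When $h/2<\beta\le h$, the total influence on an agent can be unbounded, and we use a multi-scale information inequality in place of a Dobrushin-type argument.

The slow decay affects the network as a whole. In the polynomial regime, one action of one agent among $K$ can change the network-wide Q-function by order $(\log K)^{-\alpha}$. We use this example to show that the polynomial error is attained by Decentralized NPG itself.

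Section 2 gives the setting. Section 3 recalls Decentralized NPG and the role of decay in its analysis. Section 4 states our results, which are proved in the Appendix.

\section{Setting}

The agents are the vertices $\K$ of a finite connected graph with distance $d$, and $K=|\K|$. Write $N_k^r=\{j:d(j,k)\le r\}$. Agent $k$ has finite state and action spaces $\mathcal S_k$ and $\A_k$, and a reward $r_k(s_k,a_k)\in[0,1]$. Transitions and policies are products,
\[
P(s'|s,a)=\prod_{k\in\K}P_k(s'_k|s,a),\qquad \pi(a|s)=\prod_{k\in\K}\pi_k(a_k|s).
\]
A policy is \emph{$r$-local} if each $\pi_k(\cdot|s)$ depends only on $s_{N_k^r}$. For $\gamma\in(0,1)$, let
\[
Q_k^\pi(s,a)=\E\Big[\sum_{t\ge0}\gamma^t r_k(s_k(t),a_k(t))\,\Big|\,s(0)=s,\ a(0)=a\Big],
\]
$V_k^\pi(s)=\E_{a\sim\pi(\cdot|s)}Q_k^\pi(s,a)$ and $A_k^\pi=Q_k^\pi-V_k^\pi$. Omitting the index $k$ denotes the average over agents. The objective is $V^\pi(\mu)=\E_{s\sim\mu}V^\pi(s)$.

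\subsection{Model Assumptions}

Fix $\beta,\rho,\xi,h>0$, $D\ge1$ and $\pi_{\min}\in(0,1/4]$. Asymptotic notation refers to $r\to\infty$. Unspecified constants depend only on these parameters and on $\gamma$. The first two assumptions are those of \citet{AR}, and $TV$ denotes total variation distance.

\begin{assumption}[Decay for the Dynamics]\label{ass:dyn}
Let $C_{kj}$ be the largest value of $TV(P_k(\cdot|s,a),P_k(\cdot|\tilde s,\tilde a))$ over pairs $(s,a),(\tilde s,\tilde a)$ that differ only at agent $j$. For every $k$, $\sum_j e^{\beta d(k,j)}C_{kj}\le\rho$.
\end{assumption}

\begin{assumption}[Decay for the Policy]\label{ass:pol}
For every $k$ and $\ell\ge0$, if $s$ and $\tilde s$ agree on $N_k^\ell$, then $TV(\pi_k(\cdot|s),\pi_k(\cdot|\tilde s))\le\xi e^{-\beta\ell}$.
\end{assumption}

\citet{AR} also require $\gamma\rho<1$. None of the three regimes below depends on this condition, and our lower bounds hold for all $\rho,\xi>0$.

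\begin{assumption}[Volume Growth]\label{ass:vol}
For every $k$ and $\ell\ge0$, $|N_k^\ell|\le De^{h\ell}$.
\end{assumption}

Graphs of maximum degree $b+1\ge3$ satisfy this with $h=\log b$ and $D=3$. Grids of fixed dimension satisfy it for every $h>0$, with a suitable $D$. The last assumption is used only for the second threshold.

\begin{assumption}[Exploration and Nearest-Neighbor Dynamics]\label{ass:expl}
For all $k,s,a$, we have $\pi_k(a_k|s)\ge\pi_{\min}$, and $P_k(\cdot|s,a)$ depends only on $(s_{N_k^1},a_{N_k^1})$.
\end{assumption}

Such a lower bound on the probabilities holds for softmax policies with bounded logits and a bounded number of actions.

\subsection{Localization Error}

\begin{definition}
Let $\Err_1(r)$ be the supremum of
\[
\max\big\{|Q_k^\pi(s,a)-Q_k^\pi(\tilde s,\tilde a)|,\ |V_k^\pi(s)-V_k^\pi(\tilde s)|\big\}
\]
over all models and policies satisfying Assumptions \ref{ass:dyn}--\ref{ass:vol}, all agents $k$, and all pairs $(s,a),(\tilde s,\tilde a)$ that agree on $N_k^r$. Let $\Err_2(r)$ be the same supremum under Assumptions \ref{ass:dyn}--\ref{ass:expl}.
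\end{definition}

These are the best bounds that do not depend on the number of agents. Restricting to strictly positive, that is softmax, policies does not change them. Indeed, mixing each $\pi_k$ with the uniform distribution preserves Assumption \ref{ass:pol}, and values are continuous in the policy.

\section{Decentralized NPG}\label{sec:npg}

We recall the algorithm of \citet{AR}, which builds on \citet{Agarwal}. The localized advantage is $\widetilde A_k^\pi=\widetilde Q_k^\pi-\widetilde V_k^\pi$, where $\widetilde Q_k^\pi$ and $\widetilde V_k^\pi$ average $Q_k^\pi$ and $V_k^\pi$ over the coordinates outside $N_k^r$. Their analysis allows any law for these coordinates. In our example $\mu$ is a product measure, and we draw the missing states from $\mu$ and then the missing actions from $\pi$.

Let $\pi_\theta=\prod_k\pi_{\theta_k}$ be a class of $r$-local policies such that $\nabla_\theta\log\pi_\theta(a|s)$ is $\delta$-Lipschitz in $\theta$. For a state-action distribution $\nu$, set
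\[
\widetilde L_k(w,\theta,\nu)=\E_\nu\Big[\big(\widetilde A_k^{\pi_\theta}(s_{N_k^r},a_{N_k^r})-w\cdot\nabla_{\theta_k}\log\pi_{\theta_k}(a_k|s)\big)^2\Big].
\]
Let $d^{(t)}$ be the normalized discounted state-action occupancy of $\pi_{\theta^{(t)}}$ when $(s(0),a(0))\sim\nu$. Let $d^\star$ be that of an optimal policy $\pi^\star$ when $s(0)\sim\mu$. Starting from the uniform policy, each agent updates
\[
\theta_k^{(t+1)}=\theta_k^{(t)}+\eta w_k^{(t)},
\]
where $w_k^{(t)}$ approximately minimizes $\widetilde L_k(w,\theta^{(t)},d^{(t)})$ over $\norm w_2\le W$. We normalize $\eta$ as in their proof.

Three quantities enter the guarantee, each uniform in $k$ and $t$. The statistical error $\varepsilon_{\rm stat}$ bounds the expected excess loss of $w_k^{(t)}$. The bias $\varepsilon_{\rm bias}$ bounds the expected loss of the exact minimizer under $d^\star$. The condition number $\kappa'$ bounds the ratio between the second moments of $w\cdot\nabla_{\theta_k}\log\pi_{\theta_k}$ under $d^\star$ and under $\nu$, for all $w$. For a suitable $\eta$, the proof of \citet[Theorem 9]{AR} gives
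\begin{equation}\label{eq:guarantee}
\begin{aligned}
\E\Big[\min_{t<T}\{V^{\pi^\star}(\mu)-V^{(t)}(\mu)\}\Big]\le{}&\frac{W}{1-\gamma}\sqrt{\frac{2\delta\log\max_k|\A_k|}{T}}\\
&+\sqrt{\frac{\kappa'\varepsilon_{\rm stat}}{(1-\gamma)^3}}+\frac{\sqrt{\varepsilon_{\rm bias}}+\varepsilon_{\rm loc}}{1-\gamma}.
\end{aligned}
\end{equation}
Here $V^{(t)}$ is the value of the $t$-th iterate, and $\varepsilon_{\rm loc}$ is any uniform bound on $|A_k^{\pi_\theta}-\widetilde A_k^{\pi_\theta}|$. Under Assumptions \ref{ass:dyn}--\ref{ass:vol} one can take $\varepsilon_{\rm loc}=2\Err_1(r)$.

\subsection{Propagation through the Policy}

Proposition 6 of \citet{AR} would give $\Err_1(r)=O(e^{-\beta r})$ for small $\rho$ and $\xi$. Its proof bounds the influence coefficients of the state-action chain by $C_{kj}$. This omits the dependence of the next action of agent $k$ on the next states of the other agents.

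The following heuristic shows why that dependence matters. Assumption \ref{ass:pol} lets an agent read its whole neighborhood of radius $\ell'$ with probability of order $e^{-\beta\ell'}$. Among $e^{h\ell}$ agents, some will read out to distance $\ell'\approx h\ell/\beta$, and can record what they see in their next state. If $\beta<h$, the reach of an agent is therefore multiplied by $h/\beta$ at each step. Distance $r$ is covered in about $\log r/\log(h/\beta)$ steps, over which discounting removes only a power of $r$. Under Assumption \ref{ass:expl} the signal must be detected against constant noise. This takes $e^{2\beta\ell'}$ agents, which halves the threshold.

\section{Sharp Rates}

Our main result covers both classes of models, indexed by $p\in\{1,2\}$.

\begin{theorem}\label{thm:main}
Let $p\in\{1,2\}$ and $g=h/p$. Suppose that $b=e^h$ is an integer and that $D\ge3$.
\begin{enumerate}
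\item If $\beta>g$, then for some $\lambda>0$,
\[
e^{-(\beta-g+o(1))r}\le\Err_p(r)\le O(e^{-\lambda r}).
\]
If $p=1$ and $\gamma\rho<1$, any given $\lambda<\beta-g$ is admissible for small enough $\xi$.
\item If $\beta=g$, then
\[
\Err_p(r)=\gamma^{(2+o(1))\sqrt{\beta r/\log r}}.
\]
\item If $\beta<g$, then
\[
\Err_p(r)=\Theta(r^{-\alpha}),\qquad \alpha=\frac{\log(1/\gamma)}{\log(g/\beta)}.
\]
\end{enumerate}
The upper bounds hold for all $h>0$ and $D\ge1$. The lower bounds hold for both $Q$ and $V$, on trees of maximum degree $b+1$, with binary states and actions, an $r$-local policy, and transitions $P_k$ that depend only on $a_k$.
\end{theorem}

For graphs of maximum degree $b+1$, the two thresholds are thus $\log b$ and $\frac12\log b$. The rate $e^{-\beta r}$ fails in all three regimes. On grids, part 1 confirms exponential decay for every $\beta>0$. Below the threshold, accuracy $\varepsilon$ requires a radius of order $\varepsilon^{-1/\alpha}$ instead of $\log(1/\varepsilon)$. As $\gamma\to1$, the power $1/\alpha$ grows in proportion to the horizon $1/(1-\gamma)$.

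The definition of $\Err_p$ allows a worst-case agent, a worst-case configuration and a perturbation of many agents. The polynomial lower bound needs none of these.

\begin{theorem}\label{thm:one}
Let $p\in\{1,2\}$ and $\beta<g=h/p$. Suppose that $b=e^h$ is an integer and that $D\ge16$. There is $c>0$ such that, for all large $r$, there are a binary model with $K=b^{r+6}$ agents and an $r$-local policy with the following properties. Assumptions \ref{ass:dyn}--\ref{ass:vol} hold, and so does Assumption \ref{ass:expl} if $p=2$. One agent $o$ acts uniformly at random. There is a set $F$ of at least $K/4$ agents outside $N_o^r$ such that, for all $s$ and all actions of the other agents, switching $a_o$ to $1$ decreases $Q_k^\pi(s,a)$ by at least $cr^{-\alpha}$ for $k\in F$ and leaves it unchanged for $k\notin F$.
\end{theorem}

One action therefore changes the network-wide function $Q^\pi$ by $\Omega((\log K)^{-\alpha})$. This order is the largest possible, by Theorem \ref{thm:main}, because at most $D\sqrt K$ agents lie within distance $(\log K)/(2h)$ of $o$.

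The theorem also limits every local critic. Let $\widehat A_k$ be arbitrary functions of $(s_{N_k^r},a_{N_k^r})$, let $s$ have any distribution, and let $a\sim\pi(\cdot|s)$. Averaging first over $a_o$ gives
\[
\frac1K\sum_{k\in\K}\E\big|A_k^\pi-\widehat A_k\big|\ge\frac c8\,r^{-\alpha}.
\]
An inaccurate critic need not produce a bad policy. The next result shows that for Decentralized NPG it can.

\begin{theorem}\label{thm:npg}
Let $\beta<h$ and $\alpha=\log(1/\gamma)/\log(h/\beta)$. Suppose that $b=e^h$ is an integer and that $D\ge16$. There is $c>0$ such that the following holds for all large $r$ and all $\varepsilon\in(0,1/4]$. There exist a model and a class of $r$-local softmax policies satisfying Assumptions \ref{ass:dyn}--\ref{ass:vol}, distributions $\mu$ and $\nu$, a bound $W\le1/2$, and an optimal policy $\pi^\star$ that ignores the state, for which Decentralized NPG with exact minimization has
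\[
\delta\le1,\qquad\kappa'\le4,\qquad\varepsilon_{\rm stat}=0,\qquad\varepsilon_{\rm bias}\le\varepsilon,
\]
and yet, for every step size $\eta>0$ and every $t\ge0$,
\[
V^{\pi^\star}(\mu)-V^{(t)}(\mu)\ge c\,r^{-\alpha}.
\]
\end{theorem}

For $\beta<h$, Theorem \ref{thm:main} shows that \eqref{eq:guarantee} holds with $\varepsilon_{\rm loc}=O(r^{-\alpha})$. Letting $T\to\infty$ and then $\varepsilon\to0$ in Theorem \ref{thm:npg} shows that no analysis can replace this term by $o(r^{-\alpha})$. Theorem 9 of \citet{AR} takes exponential decay as a hypothesis, and that conditional statement is not contradicted. What fails is the guarantee obtained by combining it with their Proposition 6.

\begin{remark}\label{rem:comp}
Our results relate to earlier work as follows.
\begin{enumerate}
\item (Finite range) For nearest-neighbor dynamics and policies of range $r_\pi$, finite speed of propagation gives an error $O(\gamma^{r/(r_\pi+1)})$ \citep{QWL,Lin,Wang}. This bound does not decay when $r_\pi=r$, as in Decentralized NPG.
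\item (Long range) \citet{Lin} prove decay $e^{-\Omega(r/\log r)}$ for random links whose probability decays exponentially with their length, on graphs of polynomial growth. Their links may be correlated, so their model differs from ours. The thresholds found here arise from exponential growth.
\item (Influence matrices) \citet{Zhang23} bound weighted sums of single-agent influences, and \citet{Chak} use a spectral condition on an influence matrix. Our upper bound for $p=1$ and $\beta>h$ is of this classical type. For $\beta\le h$, Assumption \ref{ass:pol} gives no uniform bound on such sums. In the example of Appendix \ref{app:lower}, the total influence on the action of the root is at least of order $\sum_{\ell\le r}e^{(h-\beta)\ell}$. For $p=2$ and $\beta>h/2$, decay is exponential nonetheless.
\item (Lower bounds) \citet{Zhang26} give two-agent examples of suboptimal stationary points. Theorem \ref{thm:npg} quantifies the dependence on $r$ in a case where all the other terms of a global optimality guarantee can be made arbitrarily small.
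\item (Techniques) Taking a majority over a randomly chosen window is the construction of \citet{BK}, and representing a kernel through a random radius goes back to \citet{Kalikow}. The accelerating spread resembles a branching process with infinite mean \citep{Davies}. Comparing a noisy network with one that reveals its inputs at random follows \citet{ES}, \citet{PW} and \citet{AB}; Lemma \ref{lem:radius} is a multi-scale form of this comparison. The passage from influences to their squares parallels \citet{KS} and \citet{JO}.
\end{enumerate}
\end{remark}

\section{Conclusion}

Under the assumptions of \citet{AR}, the accuracy of localization is decided by comparing the decay rate of the policy with the growth rate of the network. To guarantee an exponentially small error, a policy class needs $\beta>h$, or $\beta>h/2$ under Assumption \ref{ass:expl}. Reducing $\rho$ or $\xi$ does not move either threshold. We have not determined the exact exponential rate above the threshold for fixed $\xi$. Theorem \ref{thm:npg} uses large action sets and a parameterization built for the purpose, and we do not know whether its conclusion holds for tabular softmax policies.

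\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}: Upper Bounds}

Throughout the Appendix, $g=h/p$ and $\tau=g/\beta$.

Fix an agent $k$ and two initial conditions that agree on $N_k^r$. These are state-action pairs for $Q$ and states for $V$. Write $z=(s,a)$, and let $T_t$ be the total variation distance between the two laws of $z_k(t)$. Since rewards lie in $[0,1]$, it suffices to bound $\sum_t\gamma^tT_t$.

\subsection{Preliminary Lemmas}

Let $y$ stand for $s(t)$ or $z(t)$, and let $v:\K\to(0,\infty)$. We define what it means for $v$ to \emph{control} $y$.

For $p=1$, run two copies of the process. At each draw of states or actions, couple each coordinate maximally, independently across agents given the past. Then $v$ controls $y$ if $\P(y_j\ne\tilde y_j)\le v(j)$ for all $j$.

For $p=2$, let a uniform sign $X$ select the initial condition, and define
\[
\I(Y)=\E\big[(\E[X|Y])^2\big]\in[0,1].
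\]
By Jensen's inequality, $\I(Y')\le\I(Y)$ whenever $X\to Y\to Y'$ is a Markov chain. The total variation distance between the two conditional laws of $Y$ equals $\E|\E[X|Y]|$, which is at most $\I(Y)^{1/2}$. Then $v$ controls $y$ if
\[
\I(y_S)\le\sum_{j\in S}v(j)^2\qquad\text{for all }S\subseteq\K.
\]

In both cases, if $v$ controls $y$, so does every function that is at least $\min\{1,v\}$. If $v$ controls $z(t)$, then $T_t\le v(k)$.

Set $\epsilon_\ell=\bar\xi e^{-\beta\ell}$, where $\bar\xi=\xi e^\beta$ for $p=1$ and $\bar\xi=2\xi e^\beta/\sqrt{\pi_{\min}}$ for $p=2$. Let $\bar d$ be the diameter of the graph. The first lemma says that an exploratory action reveals no more than a neighborhood of random radius.

\begin{lemma}\label{lem:radius}
Let $p=2$. Let $s$ and $Y$ be random variables with finite range, and suppose that $a_i\sim\pi_i(\cdot|s)$ given $(X,s,Y)$. Let $q_1,\dots,q_{\bar d}>0$ satisfy $\sum_\ell\epsilon_\ell^2/q_\ell\le1$. Define the law of $R\in\{0,\dots,\bar d\}$ by $\P(R\ge\ell)=\min\{1,\sum_{j\ge\ell}q_j\}$ for $\ell\ge1$. Then
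\[
\I(Y,s_i,a_i)\le\sum_{\ell=0}^{\bar d}\P(R=\ell)\,\I(Y,s_{N_i^\ell}).
\]
\end{lemma}

\begin{proof}
Let $\F_\ell=\sigma(Y,s_{N_i^\ell})$, $f_\ell=\E[X|\F_\ell]$ and $\Delta_\ell=f_\ell-f_{\ell-1}$. Let $\E'$ denote expectation given an atom of $\F_{\ell-1}$, and put $\bar\pi=\E'\pi_i(\cdot|s)$. On this atom, Assumption \ref{ass:pol} bounds the $\ell^1$ norm of $\pi_i(\cdot|s)-\bar\pi$, and hence its Euclidean norm, by $2\xi e^{-\beta(\ell-1)}$. Using $\E'\Delta_\ell=0$, $\bar\pi\ge\pi_{\min}$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:scale}
\E'\big[(\E'[\Delta_\ell|a_i])^2\big]
=\sum_{a\in\A_i}\frac{\big(\E'[\Delta_\ell\,(\pi_i(a|s)-\bar\pi(a))]\big)^2}{\bar\pi(a)}
\le\epsilon_\ell^2\,\E'\Delta_\ell^2.
\end{equation}

Let $m$ be the largest integer with $\P(R\ge m)=1$, and let $\mathcal H=\sigma(\F_m,a_i)$. Since $\E[X|Y,s,a_i]=f_{\bar d}$,
\[
\E[X|\mathcal H]=f_m+\sum_{\ell>m}\E[\Delta_\ell|\mathcal H].
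\]
The sum is orthogonal to $f_m$ in $L^2$. For $\ell>m$ we have $\mathcal H\subseteq\sigma(\F_{\ell-1},a_i)$, so \eqref{eq:scale} gives $\norm{\E[\Delta_\ell|\mathcal H]}\le\epsilon_\ell\norm{\Delta_\ell}$ in $L^2$. For these $\ell$ we also have $q_\ell\le\P(R\ge\ell)$. By Cauchy--Schwarz,
\begin{align*}
\I(Y,s_i,a_i)&\le\norm{f_m}^2+\Big(\sum_{\ell>m}\epsilon_\ell\norm{\Delta_\ell}\Big)^2\\
&\le\norm{f_m}^2+\sum_{\ell>m}\P(R\ge\ell)\norm{\Delta_\ell}^2
=\sum_\ell\P(R=\ell)\norm{f_\ell}^2.
\end{align*}
The last step uses the orthogonality of martingale increments.
\end{proof}

\begin{lemma}\label{lem:policy}
If $v$ controls $s(t)$ and $a(t)\sim\pi(\cdot|s(t))$, then $z(t)$ is controlled by
\[
(\Phi v)(i)=v(i)+\sum_{\ell=1}^{\bar d}\epsilon_\ell\,m_{i,\ell},\qquad
m_{i,\ell}=\min\Big\{1,\Big(\sum_{j\in N_i^\ell}v(j)^p\Big)^{1/p}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $p=1$. The states of $i$ disagree with probability at most $v(i)$. For $\ell\ge1$, the nearest disagreement is at distance $\ell$ from $i$ with probability at most $m_{i,\ell}$. In that case the actions of $i$ disagree with probability at most $\xi e^{-\beta(\ell-1)}=\epsilon_\ell$.

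Let $p=2$. Put $\Sigma_i=\sum_{\ell\ge1}\epsilon_\ell m_{i,\ell}$ and $q_{i,\ell}=\epsilon_\ell\Sigma_i/m_{i,\ell}$, so that $\sum_\ell\epsilon_\ell^2/q_{i,\ell}=1$. Let $R_i$ be independent radii with the corresponding laws from Lemma \ref{lem:radius}. Given $S$, apply that lemma to the agents $i\in S$ one at a time. At each step, $Y$ consists of the blocks of states already revealed, for fixed values of their radii, and of the other pairs $z_j$ not yet replaced. The hypothesis holds because the policy is a product. We obtain
\[
\I(z_S)\le\E_R\,\I\big(s_{\bigcup_{i\in S}N_i^{R_i}}\big)\le\sum_{i\in S}\E\,m_{i,R_i}^2.
\]
Since $\P(R_i=\ell)\le q_{i,\ell}$ for $\ell\ge1$, we have $\E\,m_{i,R_i}^2\le v(i)^2+\Sigma_i^2\le(\Phi v)(i)^2$.
\end{proof}

For $x\in\R$ and $\omega\ge1/\beta$, define
\[
\phi_{x,\omega}(j)=\exp\Big(\frac{d(j,k)+x-r}{\omega}\Big).
\]
This family is closed under multiplication by positive constants, and satisfies $\phi_{x,\omega}(j)\le e^{d(i,j)/\omega}\phi_{x,\omega}(i)$. The initial condition is controlled by $\phi_{x,\omega}$ whenever $x\ge0$. For $v=\phi_{x,\omega}$, Assumption \ref{ass:vol} gives
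\begin{equation}\label{eq:m}
m_{i,\ell}\le\min\big\{1,\,De^{(g+1/\omega)\ell}v(i)\big\}.
\end{equation}

\begin{lemma}\label{lem:dyn}
If $\phi=\phi_{x,\omega}$ controls $z(t)$, then $\bar\rho\phi$ controls $s(t+1)$, where $\bar\rho=\rho$ for $p=1$ and $\bar\rho=e^\beta\sqrt{De^h}$ for $p=2$.
\end{lemma}

\begin{proof}
For $p=1$, changing one coordinate at a time and using Assumption \ref{ass:dyn} gives
\[
\P(s_i(t+1)\ne\tilde s_i(t+1))\le\sum_jC_{ij}\phi(j)\le\rho\,\phi(i).
\]
For $p=2$, the vector $s_S(t+1)$ is generated from the restriction of $z(t)$ to $\bigcup_{i\in S}N_i^1$. Hence
\[
\I(s_S(t+1))\le\sum_{i\in S}\sum_{j\in N_i^1}\phi(j)^2\le De^{h+2\beta}\sum_{i\in S}\phi(i)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:front}
Let $\beta\le g$. Put $\omega'=(g\omega+1)/\beta$, $\Gamma(\omega)=1+(g-\beta+1/\omega)^{-1}$ and $A_0=D\max\{1,\bar\xi\}(2+1/\beta)$. Then
\[
\min\{1,\Phi\phi_{x,\omega}\}\le A_0\,\Gamma(\omega)\,\phi_{x,\omega'}.
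\]
\end{lemma}

\begin{proof}
Fix $i$ and let $u=\phi_{x,\omega}(i)$. If $u\ge1$, the right side is at least $1$. Otherwise define $L>0$ by $ue^{(g+1/\omega)L}=1$. By \eqref{eq:m} and the inequality $(1-e^{-y})^{-1}\le1+1/y$ for $y>0$,
\begin{align*}
(\Phi\phi_{x,\omega})(i)
&\le D\max\{1,\bar\xi\}\Big(\sum_{0\le\ell\le L}ue^{(g-\beta+1/\omega)\ell}+\sum_{\ell>L}e^{-\beta\ell}\Big)\\
&\le D\max\{1,\bar\xi\}\big(\Gamma(\omega)+1+1/\beta\big)e^{-\beta L}.
\end{align*}
Finally, $\Gamma(\omega)\ge1$ and $e^{-\beta L}=u^{\omega/\omega'}=\phi_{x,\omega'}(i)$.
\end{proof}

\subsection{Main Result}

\paragraph{Case $\beta>g$.} Fix $\lambda\in(0,\beta-g)$ and let $\omega=1/\lambda$. By \eqref{eq:m}, $\Phi\phi_{x,\omega}\le H\phi_{x,\omega}$, where
\[
H=1+\frac{\bar\xi D}{e^{\beta-g-\lambda}-1}.
\]
Lemmas \ref{lem:policy} and \ref{lem:dyn} give $T_t\le H(H\bar\rho)^te^{-\lambda r}$. Choose $\vartheta\in(0,1]$ with $\gamma(H\bar\rho)^\vartheta<1$. Since $T_t\le T_t^\vartheta$, we get $\sum_t\gamma^tT_t=O(e^{-\vartheta\lambda r})$. If $p=1$, $\gamma\rho<1$ and $\xi$ is small enough, we can take $\vartheta=1$.

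\medskip
For the other two cases, let $A=A_0\max\{1,\bar\rho\}$, $\omega_0=1/\beta$, $x_0=0$ and
\[
\omega_{t+1}=\tau\omega_t+1/\beta,\qquad x_{t+1}=x_t+\omega_{t+1}\log(A\,\Gamma(\omega_t)).
\]
By induction with Lemmas \ref{lem:policy}--\ref{lem:front}, the function $\phi_{x_{t+1},\omega_{t+1}}$ controls both $z(t)$ and $s(t+1)$. Therefore
\begin{equation}\label{eq:cone}
T_t\le\min\Big\{1,\ \exp\Big(-\frac{r-x_{t+1}}{\omega_{t+1}}\Big)\Big\}.
\end{equation}

\paragraph{Case $\beta=g$.} Here $\omega_t=(t+1)/\beta$ and $\Gamma(\omega_t)=1+\omega_t$, so $x_t\sim t^2\log t/(2\beta)$ as $t\to\infty$. Fix $\zeta\in(0,1)$ and let $n=\lfloor2\zeta\sqrt{\beta r/\log r}\rfloor$. Then $x_{n+1}=(\zeta^2+o(1))r$. By \eqref{eq:cone}, there is $c_\zeta>0$ such that $T_t\le e^{-c_\zeta\sqrt{r\log r}}$ for all $t\le n$ and all large $r$. Thus
\[
\sum_t\gamma^tT_t\le\frac{e^{-c_\zeta\sqrt{r\log r}}+\gamma^n}{1-\gamma}.
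\]
The first term is $o(\gamma^n)$. Letting $\zeta\uparrow1$ gives the upper bound.

\paragraph{Case $\beta<g$.} Here $\omega_t$ is of order $\tau^t$ and $\Gamma(\omega_t)$ is bounded, so $x_t/\omega_t$ is bounded. By \eqref{eq:cone}, $T_t\le c_1e^{-c_2r\tau^{-t}}$ for constants $c_1,c_2>0$. With $n=\lfloor\log_\tau r\rfloor$,
\[
\sum_t\gamma^tT_t\le\gamma^n\Big(c_1\sum_{j\ge0}\gamma^{-j}e^{-c_2\tau^j}+\frac1{1-\gamma}\Big)=O(r^{-\alpha}).
\]

\section{Proof of Theorem \ref{thm:main}: Lower Bounds}\label{app:lower}

\subsection{Relay Policies}

States and actions take values in $\{*,1\}$, where $*=0$ for $p=1$ and $*=-1$ for $p=2$. A distribution on this set is determined by its mean. Let $\rho'=\min\{\rho,1\}$ and define the dynamics by
\begin{equation}\label{eq:dynamics}
\E[s_j(t+1)\,|\,s(t),a(t)]=\rho'a_j(t).
\end{equation}
Then $C=\rho'I$, so Assumption \ref{ass:dyn} holds.

For $p=1$, let $G$ return the maximum of its arguments. For $p=2$, let it return the sign of their sum, with $\operatorname{sign}0=0$. Put $q=\min\{\xi,1/2\}(1-e^{-\beta})$. A \emph{relay policy} has the form
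\begin{equation}\label{eq:relay}
\E[a_j|s]=q\sum_{\ell\in\mathcal L_j}e^{-\beta\ell}\,G(s_{U_{j,\ell}}),
\end{equation}
where $\mathcal L_j\subseteq\{1,2,\dots\}$ and $\emptyset\ne U_{j,\ell}\subseteq N_j^\ell$. If two states agree on $N_j^m$, the two laws of $a_j$ are within $q\sum_{\ell>m}e^{-\beta\ell}\le\xi e^{-\beta m}$ in total variation. Hence Assumption \ref{ass:pol} holds. Moreover $|\E[a_j|s]|\le1/2$, so Assumption \ref{ass:expl} holds when $p=2$.

\begin{lemma}\label{lem:amp}
If $Y_1,\dots,Y_N\in\{*,1\}$ are independent with mean $y\in[0,1]$, then
\[
\E\,G(Y_1,\dots,Y_N)\ge\tfrac14\min\{1,N^{1/p}y\}.
\]
\end{lemma}

\begin{proof}
For $p=1$, we have $1-(1-y)^N\ge1-e^{-Ny}\ge\frac12\min\{1,Ny\}$.

For $p=2$, call the expectation $\psi_N(y)$. If $N=2n+1$, differentiating the binomial tail gives $\psi_N'(y)=N\binom{2n}n4^{-n}(1-y^2)^n$. We have $\binom{2n}n4^{-n}\ge(2N)^{-1/2}$, and $(1-y^2)^n\ge1/2$ for $y\le N^{-1/2}$. As $\psi_N$ is increasing and vanishes at $0$, it follows that $\psi_N(y)\ge8^{-1/2}\min\{1,\sqrt Ny\}$. If $N$ is even, deleting a uniformly chosen coordinate shows that $\psi_N=\psi_{N-1}$, and $N-1\ge N/2$.
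\end{proof}

\subsection{Main Result}

Take the rooted $b$-ary tree of depth $2r$. For an agent $j$ at depth $x$, let $\mathcal L_j=\{1,\dots,\min\{r,2r-x\}\}$, and let $U_{j,\ell}$ be its $b^\ell$ descendants at depth $x+\ell$. This relay policy is $r$-local. The root $k$ has reward $\1\{a_k=1\}$.

Fix any initial state. Set $a_j(0)=1$ at depths greater than $r$. At the other depths, let the $a_j(0)$ be $0$ if $p=1$, and independent uniform signs if $p=2$. Let $u_t(x)$ be the mean action at depth $x$ and time $t$, so that $u_0(x)=\1\{x>r\}$.

Each subtree evolves autonomously, and agents at the same depth have disjoint subtrees. Their states are therefore independent and identically distributed. By induction with Lemma \ref{lem:amp}, $u_t\ge0$ and
\begin{equation}\label{eq:rec}
u_{t+1}(x)\ge c_0\sum_{\ell=1}^{\min\{r,2r-x\}}e^{-\beta\ell}\min\{1,e^{g\ell}u_t(x+\ell)\},\qquad c_0=\frac{q\rho'}4.
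\end{equation}

Now replace the initial actions at depths greater than $r$ by $*$. The mean action of the root becomes $0$ if $p=1$, and $-u_t(0)$ by symmetry if $p=2$. In both cases its expected reward at time $t$ drops by $u_t(0)$. Some realization of the initial actions in $N_k^r$ achieves at least the average drop in $Q_k^\pi$, so
\begin{equation}\label{eq:lower}
\Err_p(r)\ge\gamma^nu_n(0)\qquad\text{for every }n.
\end{equation}
The same bound holds for $V_k^\pi$ by the Bellman equation, since the two states at time $1$ can be coupled to agree on $N_k^r$.

It remains to bound $u_n(0)$. In each case we choose jump lengths $\ell_m$, write $x_m=\ell_1+\dots+\ell_m$ with $x_0=0$, and take $r$ large.

\paragraph{Case $\beta>g$.} Fix $n\ge2$. Let $L=(r+1)(1-\tau)/(1-\tau^n)$ and $\ell_m=\lceil L\tau^{m-1}\rceil$. Then $\ell_m\le r$, $r<x_n\le2r$ and $g\ell_m\ge\beta(\ell_{m+1}-1)$. Keeping one term of \eqref{eq:rec}, backward induction on $m$ gives
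\[
u_{n-m+1}(x_{m-1})\ge(c_0e^{-\beta})^{n-m+1}e^{-\beta\ell_m}.
\]
By \eqref{eq:lower},
\[
\limsup_{r\to\infty}\frac1r\log\frac1{\Err_p(r)}\le\frac{\beta-g}{1-\tau^n}.
\]
Now let $n\to\infty$.

\paragraph{Case $\beta=g$.} Here we use many terms of \eqref{eq:rec} at each step. Let
\[
B=\lceil\sqrt r/\log r\rceil,\qquad B'=\lfloor\beta^{-1}\log(c_0B)\rfloor,\qquad \ell_m=B+mB'\quad(m\ge0).
\]
Let $n$ be the first index with $x_n>r$. Since $B'\sim(\log r)/(2\beta)$,
\[
n\le1+\sqrt{2r/B'}=(2+o(1))\sqrt{\beta r/\log r},
\]
and $\ell_n+B=o(r)$. Consider the bands of depths $I_m=\{x_m,\dots,x_m+B-1\}$. For $1\le m\le n$, every jump from $I_{m-1}$ to $I_m$ has length between $1$ and $\ell_m+B$, and appears in \eqref{eq:rec}.

We claim that $u_{n-m}\ge e^{-\beta(\ell_m+B)}$ on $I_m$. This holds for $m=n$, since $u_0=1$ on $I_n$. The summands in \eqref{eq:rec} now equal $\min\{e^{-\beta\ell},u_t(x+\ell)\}$. If the claim holds for $m$, then on $I_{m-1}$,
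\[
u_{n-m+1}\ge c_0B\,e^{-\beta(\ell_m+B)}\ge e^{-\beta(\ell_{m-1}+B)}.
\]
This proves the claim, and $u_n(0)\ge e^{-2\beta B}$. Since $B=o(\sqrt{r/\log r})$, the lower bound follows from \eqref{eq:lower}.

\paragraph{Case $\beta<g$.} Let $L=(\beta+\log(1/c_0))/(g-\beta)$ and $\ell_m=\lceil L+\tau^m\rceil$. Then
\[
e^{g\ell_m}\,c_0e^{-\beta\ell_{m+1}}\ge1.
\]
Let $n$ be the first index with $x_n>r$, and decrease $\ell_n$ so that $x_n=r+1$. This preserves the last inequality for $m<n$. We have $2\le n\le1+\log_\tau r$, and every $\ell_m$ with $m\le n$ is at most $r$. Backward induction with \eqref{eq:rec} gives $u_{n-m+1}(x_{m-1})\ge c_0e^{-\beta\ell_m}$. By \eqref{eq:lower},
\[
\Err_p(r)\ge\gamma c_0e^{-\beta\ell_1}r^{-\alpha},
\]
and $\ell_1$ does not depend on $r$. This completes the proof of Theorem \ref{thm:main}.\qed

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

\paragraph{The graph.} Let $n=r+6$ and take the undirected de Bruijn graph on the words $\{0,\dots,b-1\}^n$. Two words are adjacent if one arises from the other by deleting the first symbol and appending a symbol.

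To check Assumption \ref{ass:vol}, view a walk as a window of length $n$ moving along a tape, with an arbitrary symbol written in each cell that enters the window. Let $-i_-\le0\le i_+$ be its extreme displacements and $y$ its final displacement. Put $m=i_-+i_+$ and $j=m-|y|$. Cells that never leave the window keep their symbols, so $(i_-,i_+,y)$ determines the final word up to $b^m$ choices. The walk has length at least $2m-|y|=m+j$, and at most $2(j+1)$ triples correspond to each pair $(m,j)$. Hence
\[
|N_k^\ell|\le\sum_{j\ge0}2(j+1)\sum_{0\le m\le\ell-j}b^m\le16\,b^\ell.
\]

Let $o$ be the all-zero word. The \emph{level} of a word is its number of trailing zeros. Let $F$ be the set of agents of level $0$ outside $N_o^r$. At least $K/2$ agents have level $0$ and $|N_o^r|\le16b^r\le K/4$, so $|F|\ge K/4$.

\paragraph{The model.} Use the dynamics \eqref{eq:dynamics}, with reward $\1\{a_k\ne1\}$ for $k\in F$ and reward $0$ otherwise. For $m\ge0$, let
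\[
\ell_m=\lceil\tau^m+L(m+L)\rceil,\qquad y_m=\rho'qe^{-\beta\ell_m}.
\]
We choose the constant $L\ge2$ so that
\begin{equation}\label{eq:snr}
b^{\ell_m-m-2}\,y_{m+1}^p\ge32(m+1)\qquad\text{for all }m\ge0.
\end{equation}
This holds for large $L$, because $1/p$ times the logarithm of the left side is at least
\[
(g-\beta)L(m+L)-\beta(L+1)-g(m+2)+\log(\rho'q).
\]
Let $J$ be the first index with $\ell_J\ge r$. For large $r$, we have $6\le J\le1+\log_\tau r<n$.

An agent $j$ of level $m\le J$ follows \eqref{eq:relay} with the single radius $\ell_m$ and a set $U_j$ defined as follows. If $m<J$, then $U_j$ consists of the words obtained by deleting the first $\ell_m$ symbols of $j$ and appending a word of length $\ell_m$ that ends with a $1$ followed by $m+1$ zeros. These are $b^{\ell_m-m-2}$ agents of level $m+1$, all within distance $\ell_m<r$ of $j$. If $m=J$, then $U_j=\{o\}$, and $d(j,o)\le n-J\le r\le\ell_J$. Agent $o$ acts uniformly, and the remaining agents have $\mathcal L_j=\emptyset$. The policy is $r$-local and satisfies the required assumptions.

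\paragraph{Transmission.} Let $X=s_o(1)$. For $j$ of level $m\le J$, let
\[
G_j=G\big(s_{U_j}(J+1-m)\big).
\]
Fix a value $x\in\{*,1\}$, and let $e_m$ be the maximum of $\P(G_j\ne x\,|\,X=x)$ over agents of level $m$. Then $e_J=0$. If $p=1$ and $x=0$, every $e_m$ is zero.

In the other cases, take $j$ of level $m<J$. By Markov's inequality, with probability at least $1-4e_{m+1}$, at least three quarters of the agents $i\in U_j$ have $G_i=x$. Given the history up to $s(J-m)$, the states $s_i(J+1-m)$ for $i\in U_j$ are independent with means $y_{m+1}G_i$. On the event just described, the conditional probability that $G_j\ne x$ is at most
\[
\exp\big(-|U_j|\,y_{m+1}^p/8\big).
\]
For $p=1$ this follows from the bound $(1-y_{m+1})^{3|U_j|/4}$. For $p=2$ it follows from Hoeffding's inequality, since $x\sum_{i\in U_j}s_i(J+1-m)$ has conditional mean at least $|U_j|y_{m+1}/2$. By \eqref{eq:snr},
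\begin{equation}\label{eq:transmit}
e_m\le4e_{m+1}+e^{-4(m+1)},\qquad\text{so}\qquad e_0\le\sum_{m\ge0}4^me^{-4(m+1)}<\frac14.
\end{equation}
For $k\in F$ and either value of $p$, it follows that
\[
\P(a_k(J+1)=1\,|\,X=1)-\P(a_k(J+1)=1\,|\,X=*)\ge\tfrac12qe^{-\beta\ell_0}.
\]

\paragraph{The Q-function.} Let $k\in F$. For $t\le J$, the action $a_k(t)$ is a function of independent noise and of the initial actions at level $t$. For $t>J$, it is a function of independent noise and of $s_o(t-J)$. Since $o$ ignores the state, $a_o(0)$ affects the law of $a_k(t)$ only at $t=J+1$. Switching $a_o(0)$ to $1$ increases $\P(X=1)$ by $\rho'$. It therefore decreases $Q_k^\pi$ by at least
\[
\tfrac12\rho'qe^{-\beta\ell_0}\gamma^{J+1}\ge\tfrac12\rho'qe^{-\beta\ell_0}\gamma^2\,r^{-\alpha}.
\]
For $k\notin F$ we have $Q_k^\pi=0$.\qed

\section{Proof of Theorem \ref{thm:npg}}

We add a bandit problem to each agent in the model of Appendix \ref{app:one}, with $p=1$. Each agent has one parameter, which controls both its bandit policy and its relay. The relay is switched on before the bandit problem is solved.

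\paragraph{The model.} Fix an integer $M\ge\max\{4,K/(\varepsilon(1-\gamma))\}$. We will choose $\Lambda$ large, and then an integer $M'\ge1+e^\Lambda$. Let
\[
\A_k=\{1,\dots,M_k\}\times\{1,\dots,M'\},
\]
where $M_o=2$ and $M_k=M$ for $k\ne o$. Let $a_k,a_k'\in\{0,1\}$ indicate that the first and the second coordinate, respectively, equal $1$. The dynamics are \eqref{eq:dynamics}, the distribution $\mu$ is the point mass at $s=0$, and
\[
r_k=\tfrac12a_k'+\tfrac12\1\{k\in F,\ a_k=0\}.
\]
A policy $\pi^\star$ that always plays $a_k=0$ and $a_k'=1$ maximizes every reward, so it is optimal.

\paragraph{The policy class.} Let $f_k(s)\in[0,1/2]$ be the right side of \eqref{eq:relay} for the policy of Appendix \ref{app:one}, with $f_o=0$. Note that $f_k(0)=0$. Fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\theta_k\in\R$, draw the two bits independently with
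\begin{align*}
\P(a_k=1|s)&=\frac1{M_k}+\chi(\theta_k/\Lambda)f_k(s),\\
\P(a_k'=1|s)&=\sigma(\theta_k):=\frac{e^{\theta_k}}{e^{\theta_k}+M'-1},
\end{align*}
and choose uniformly among the actions with these bits. These policies are strictly positive and $r$-local, they satisfy Assumption \ref{ass:pol}, and $\theta=0$ gives the uniform policy.

The score is $\partial_{\theta_k}\log\pi_{\theta_k}=Y_k+Z_k$, where $Y_k=a_k'-\sigma(\theta_k)$ and $Z_k$ is the contribution of the first coordinate. Both values of $a_k$ have probability at least $1/M$. Hence $|Z_k|\le M\norm{\chi'}_\infty/\Lambda$, and $Z_k=0$ at $s=0$. The Hessian of $\log\pi_\theta$ is diagonal, with entries bounded in absolute value by $1/4$ plus a constant times $M^2/\Lambda^2$. So $\delta\le1$ for large $\Lambda$.

Under $\nu$, let $s=0$, let the bits $a_k$ be independent with means $1/M_k$, and let the bits $a'_k$ be fair coins independent of everything else. Actions with the same bits are again equally likely. For every $\theta$, the bits $a_k$ have the same joint law under $\nu$ as under $\pi_\theta(\cdot|0)$. Set $W=1/2-\varepsilon$.

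\paragraph{The iterates.} The bits $a'$ do not affect the dynamics, so
\[
\widetilde A_k^{\pi_\theta}=\tfrac12(Y_k+B_k),
\]
where $B_k$ is the localized advantage for the reward $\1\{k\in F,\,a_k=0\}$. It depends only on the states and the bits $a_j$ in $N_k^r$, and $|B_k|\le1/(1-\gamma)$. By the definition of the localized functions in Section \ref{sec:npg}, $\E_\nu B_k=0$.

Along a trajectory started from $\nu$, the variables $Y_k$ and $B_k$ are independent at each time. At time $0$, $B_k$ is centered, and at later times $Y_k$ is centered. Therefore
\[
\E_{d^{(t)}}[Y_kB_k]=0,\qquad \E_{d^{(t)}}[Y_k^2]\ge(1-\gamma)\E_\nu[Y_k^2]\ge\frac{1-\gamma}4.
\]
The loss is a quadratic in the scalar $w$, with unconstrained minimizer
\[
\frac{\E_{d^{(t)}}[(Y_k+B_k)(Y_k+Z_k)]}{2\,\E_{d^{(t)}}[(Y_k+Z_k)^2]}.
\]
This ratio tends to $1/2$ as $\Lambda\to\infty$, uniformly in $k$, $\theta$ and $M'$. Choose $\Lambda$ so that it exceeds $W$. Exact minimization then returns $w_k^{(t)}=W$ for all $k$ and $t$. Thus $\varepsilon_{\rm stat}=0$, and every agent has $\theta_k^{(t)}=t\eta W$.

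\paragraph{Bias and condition number.} Under $d^\star$, all states are $0$, all bits $a_k$ are $0$ and all bits $a_k'$ are $1$. The score equals $Y_k$ under both $d^\star$ and $\nu$. Its second moment is at most $1$ under $d^\star$ and at least $1/4$ under $\nu$, so $\kappa'\le4$.

If $k\notin F$, then $B_k=0$. If $k\in F$, then $o\notin N_k^r$, so under $\pi_\theta(\cdot|0)$ all bits $a_j$ in $N_k^r$ vanish with probability at least $1-K/M$. At $s=0$, the localized value is the average of the localized Q-function under this law. Hence, on the support of $d^\star$,
\[
|B_k|\le\frac K{M(1-\gamma)}\le\varepsilon.
\]
The residual there is $\widetilde A_k^{\pi_\theta}-WY_k=\varepsilon Y_k+B_k/2$. It follows that $\varepsilon_{\rm bias}\le(3\varepsilon/2)^2\le\varepsilon$.

\paragraph{Suboptimality.} If $t\eta W\le\Lambda$, then $\sigma(\theta_k^{(t)})\le1/2$ for every $k$. The bandit rewards alone give $V^{\pi^\star}(\mu)-V^{(t)}(\mu)\ge1/4$.

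If $t\eta W>\Lambda$, then $\P(a_j=1|s)\ge f_j(s)$ for every $j$. Starting from $\mu$, we have $s_o(1)=1$ with probability $\rho'/2$. For $p=1$ and $x=1$, the proof of \eqref{eq:transmit} uses only lower bounds on the means of the states, so it still applies. For each $k\in F$,
\[
\P(a_k(J+1)=1)\ge\frac{\rho'}2\cdot\frac34\,qe^{-\beta\ell_0}.
\]
Each such action loses reward $1/2$ relative to $\pi^\star$, and $|F|\ge K/4$. Therefore
\[
V^{\pi^\star}(\mu)-V^{(t)}(\mu)\ge\frac3{64}\,\rho'qe^{-\beta\ell_0}\gamma^{J+1}\ge\frac3{64}\,\rho'qe^{-\beta\ell_0}\gamma^2\,r^{-\alpha}.
\]
The constant does not depend on $r$, $\varepsilon$, $\eta$ or $t$.\qed

\end{document}
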